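# THE CURSE OF HORIZON NEAR STABLE NOISELESS LINEAR SYSTEMS: LOWER BOUNDS FOR OFF-POLICY CERTIFICATION, WITH EXACT EXPONENTS IN A SCALAR MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Constrained Doubly Robust (CDR) estimator has variance polynomial in the horizon when the marginal density ratio has a horizon-free bound. We ask how far this guarantee extends under linear dynamics with little or no process noise. Take any stable, invertible, noiseless linear system and two Lipschitz feedback policies with different stationary laws and mild exploration. We construct an arbitrarily small time-varying change of the action effects after which the efficiency bound is exponential in the horizon. So is the sample size of every feasibility certificate for an unknown measurable risk function. In a scalar model with state-independent policies and a regular logging density, we determine both growth exponents exactly, and they can differ. Finally, we give a scalar family in which the efficient reward–cost correlation tends to $+1$ for almost every parameter and to $-1$ for every rational parameter. For a topologically generic parameter it changes sign infinitely often.

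## 1 INTRODUCTION

We consider certifying, from logged trajectories, that a new policy meets a cost budget in a constrained Markov decision process (CMDP). Drug dosing is a useful picture. The concentration decays geometrically, each action adds one of finitely many doses, and the chance of a toxic event depends on the concentration in an unknown way.

Anonymous (2027), called the source paper below, shows that CDR attains the joint efficiency bound $\Sigma^*$. Two properties of $\Sigma^*$ carry that paper's message.

- Its size is polynomial in the horizon $H$ if the marginal ratio $w_h$ has an $H$-free bound (Proposition 1 there).
- The sign of $\Sigma^*_{01}$ determines whether it is safe to treat the reward and cost errors as independent (Theorem 5 there).

The source paper's CartPole experiment raises a doubt about the first property. The authors attribute a failure of CDR to deterministic dynamics, under which states identify their histories, and they add noise to make histories merge (Appendix G.11 there). We work out what happens in the linear case. Determinism turns out to be compatible with a bound linear in $H$. However, both the size and the sign of $\Sigma^*$ are unstable.

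We make three contributions.

1. **A lower bound in every dimension.** Stable, invertible, noiseless linear systems are uniform limits of time-varying ones on which certification needs exponentially many trajectories (Theorem 2). This holds for Lipschitz feedback policies with mild exploration and distinct stationary laws.
2. **Exact exponents.** For scalar dynamics, state-independent policies and a regular log, we find the growth rates of the efficiency bound and of the minimax sample size (Theorem 3). For almost every dose vector in an explicit region, the first has a closed form (Proposition 5).
3. **An unstable sign.** In a scalar family, the long-horizon sign of $\Sigma^*_{01}$ depends on the arithmetic of the doses (Theorem 7).

**Related work.** Jiang & Li (2016) give the Cramér–Rao bound for tree MDPs, and Kallus & Uehara (2020) give the Markov efficiency bound. The closest analysis of horizon growth is Liu et al. (2020). They prove exponential variance for cumulative weights, and polynomial variance for marginal weights under a bounded stationary ratio and equicontinuity. We derive the behavior of the ratio from the dynamics, and our lower bounds cover all procedures. The exponential lower bounds of Jajoo (2026) and Luo et al. (2026) use partial observation and history-dependent logging. Ours use neither. The distinction between the variance of importance sampling and its required sample size is due to Chatterjee & Diaconis (2018).

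Our scalar stationary laws are self-similar measures, and we borrow several tools from their theory:

- non-decaying Fourier coefficients (Erdős, 1939) and averaging over projections (Kaufman, 1968);
- even–odd splitting and positivity of densities (see Peres et al., 2000);
- superadditivity of Rényi entropies (Peres & Solomyak, 2000; Shmerkin & Solomyak, 2016).

That literature also contains rational–irrational contrasts (Kenyon, 1997) and topologically generic singularity (Simon & Vágó, 2017). Those results compare one measure with Lebesgue measure. We need rates for one occupancy measure against another.

## 2 SETUP AND NOTATION

### 2.1 Constrained Markov Decision Process

The horizon is $H\ge2$, there is no discounting, and the actions are $1,\dots,A$. The observed state is $s_h=(x_h,y_h)\in\mathbb R^d\times\{0,1\}$, and the cost is $y_h$.

We set $y_1=0$ and draw $y_{h+1}\sim\mathrm{Bernoulli}(g_h(x_h))$ using fresh randomness. The *risk functions* $g_h:\mathbb R^d\to[1/4,3/4]$ are measurable. The dynamics of $x$, the target policy $\pi$ and the behavior policy $\pi_0$ do not depend on $y$. Hence the cost value is
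$$c^\pi=\sum_{h<H}\mathbb E_\pi\, g_h(x_h).$$
We assume $\inf_{x,a}\pi_0(a|x)>0$.

Write $d_h^\pi$ for the law of $x_h$ under $\pi$, and put
$$\bar w_h=\frac{\mathrm d\,d_h^\pi}{\mathrm d\,d_h^{\pi_0}},\qquad W_h=\mathbb E_{\pi_0}\big[\bar w_h(x_h)^2\big]\ge1 .$$
Let $\mathrm e(t)=\exp(2\pi i t)$. Positive constants $c,C$ may depend on the system and the policies. They never depend on $h$, $H$ or the noise level.

### 2.2 Two Measures of Difficulty

The first measure is the cost entry of the efficiency bound (Theorem 3 of the source paper):
$$\Sigma^*_{11}=\operatorname{Var}V_1(s_1)+\sum_{h<H}\mathbb E_{\pi_0}\!\left[w_h^2\operatorname{Var}\big(V_{h+1}(s_{h+1})\mid s_h,a_h\big)\right].\tag{1}$$
Here $V_h$ is the cost value function and $w_h$ is the state–action ratio.

The second is the minimax sample size $n^*(H)$. A *certificate* for a budget $\bar c$ is a test that knows both policies and the dynamics of $x$, but not $g$. For every $g$, it must accept with probability at least $2/3$ if $c^\pi\le\bar c-1/4$, and at most $1/3$ if $c^\pi>\bar c$. We let $n^*(H)$ be the least number of i.i.d. logged trajectories for which every budget has a certificate.

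### 2.3 The Scalar Model

Fix $\beta\in(0,1)$, $\sigma\in[0,1)$ and doses $0=u_1<\dots<u_A=1$, with $A\ge2$. Let
$$x_{h+1}=\beta x_h+(1-\beta)u_{a_h}+\sigma G_h,$$
where $x_1,G_1,G_2,\dots$ are independent standard normals. The policies are probability vectors $\pi=p$ and $\pi_0=q$. In this model we evaluate $\Sigma^*$ at risk functions with a common Lipschitz constant.

For i.i.d. actions $\mathsf a_0,\mathsf a_1,\dots$, define
$$X_m=(1-\beta)\sum_{j<m}\beta^ju_{\mathsf a_j},\qquad X=\lim_m X_m\in[0,1].$$
Let $\nu_p$ and $\nu_q$ be the laws of $X$ under the two policies. Put
$$\Lambda=\log(1/\beta),\qquad K_\sigma=\lfloor\log(1/\sigma)/\Lambda\rfloor,\qquad \omega=\max\{p_1^2/q_1,\ p_A^2/q_A\},$$
with $K_0=\infty$. We write $\|p\|^2=\sum_ap_a^2$.

**Lemma 1** (Reduction to occupancies; proof in Appendix A)**.**

*(a) We have $\Sigma^*_{11}\ge\frac3{16}\sum_{h<H}W_h$. In the scalar model, also $\Sigma^*_{11}\le C\sum_{h<H}W_h$, with $C$ independent of $u$.*

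*(b) If $d^\pi_{H-1}(E)>1/2$, then $n^*(H)\ge 1/\big(3\,d^{\pi_0}_{H-1}(E)\big)$.*

*(c) If $M\in[1,\infty]$ and $\sum_{h<H}\mathbb P_\pi(\bar w_h>M)\le1/16$, then $n^*(H)\le CH\sum_{h<H}\min\{M,W_h\}$.*

## 3 SMALL PERTURBATIONS RESTORE THE CURSE OF HORIZON

Consider the system $x_{h+1}=Fx_h+u_{a_h}$ in $\mathbb R^d$, with arbitrary offsets $u_a\in\mathbb R^d$ and $\mathbb E\|x_1\|<\infty$.

**Assumption 1.** *The matrix $F$ is invertible and has spectral radius below one. Both policies are stationary and Lipschitz in $x$. For some action $a$, $\inf_x\pi(a|x)>0$.*

Each policy then has a unique stationary law (Appendix B).

**Theorem 2** (Nearby hard systems; proof in Appendix B)**.** *Under Assumption 1, suppose the two stationary laws differ. For every $\eta>0$ there are offsets $\tilde u_{h,a}$ with $\sup_{h,a}\|\tilde u_{h,a}-u_a\|\le\eta$ such that the system $x_{h+1}=Fx_h+\tilde u_{h,a_h}$ admits sets $E_h$ with*
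$$d_h^\pi(E_h^{\mathsf c})+d_h^{\pi_0}(E_h)\le Ce^{-ch}\qquad\text{for all }h.\tag{2}$$
*Consequently $n^*(H)\ge ce^{cH}$, and $\Sigma^*_{11}\ge ce^{cH}$ at every $g$. The constants depend on $\eta$.*

The perturbed system has the same matrix $F$, so it still contracts. It belongs to the time-inhomogeneous model in which CDR is efficient. Thus no condition that holds on a whole sup-norm neighborhood of such a system can imply the source paper's polynomial guarantee.

The proof rounds the offsets onto a nested sequence of lattices. The state then retains one Fourier phase from each of linearly many earlier times. Each phase carries a fixed amount of evidence about which policy generated the trajectory.

## 4 EXACT EXPONENTS IN THE SCALAR MODEL

**Definition 1.** *The log is* regular *if $\nu_q$ has a density that is continuous on $\mathbb R$ and positive on $(0,1)$.*

This condition does not involve the target policy. Proposition 5 and Section 6 give regular examples.

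Let $\xi_k=\lfloor X_k/\beta^k\rfloor$, with actions drawn from $p$. Write $\mathrm{Ent}_t$ for Rényi entropy of order $t\ge1$, so that $\mathrm{Ent}_1$ is Shannon entropy. Appendix C shows that the limits
$$R_t=\lim_{k\to\infty}\mathrm{Ent}_t(\xi_k)/k$$
exist and that $R_2\le R_1\le\Lambda$. The ratios $R_1/\Lambda$ and $R_2/\Lambda$ are the entropy and correlation dimensions of $\nu_p$.

**Theorem 3** (Exact exponents; proof in Appendix C)**.** *In the scalar model with a regular log, define*
$$\kappa_{\rm eff}=\max\{\Lambda-R_2,\ \log\omega\},\qquad \kappa_{\rm cert}=\Lambda-R_1.\tag{3}$$

*(a) If $\sigma=0$, then $H^{-1}\log\Sigma^*_{11}\to\kappa_{\rm eff}$.*

*(b) As $\sigma\downarrow0$, $\Sigma^*_{11}=H\,\sigma^{-\kappa_{\rm eff}/\Lambda+o(1)}$, uniformly over $H\ge2K_\sigma+2$.*

*(c) If $\sigma=0$ and $p_1,p_A<1$, then $H^{-1}\log n^*(H)\to\kappa_{\rm cert}$.*

**Interpreting (3).** The second moment of the cumulative weight grows with exponent $\log\sum_ap_a^2/q_a$. After marginalization, only the two extreme doses retain their terms $p_a^2/q_a$. The rest of the growth comes from concentration of the target law. The certification exponent is the same for all regular logs. It can vanish while the efficiency bound is exponential (Example 3).

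The quantity $R_1$ can be expressed through state merging. Define the *merging rate*
$$\mathsf M=\lim_{m\to\infty} m^{-1}\,\mathrm{Ent}_1(\mathsf a_0,\dots,\mathsf a_{m-1}\mid X_m).$$
It is zero if distinct target histories from a common starting point never reach the same state.

A recent preprint (OpenAI, 2026) proves that every finite self-similar measure on the line has Hausdorff dimension equal to the minimum of one and its random-walk entropy rate divided by its Lyapunov exponent. See also Hochman (2014) and Kittle & Kogler (2026). For $\nu_p$, the entropy rate is $\mathrm{Ent}_1(p)-\mathsf M$ and the Lyapunov exponent is $\Lambda$. Self-similar measures are exact dimensional (Feng & Hu, 2009), so this dimension equals $R_1/\Lambda$. Substitution into (3) gives the following corollary, our only use of that preprint.

**Corollary 4.** *Under the hypotheses of Theorem 3(c), the cited dimension formula gives*
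$$\lim_{H\to\infty} H^{-1}\log n^*(H)=\big(\Lambda-\mathrm{Ent}_1(p)+\mathsf M\big)_+ .$$

The source paper's Remark 5 shows that merging is necessary for CDR to improve on cumulative weighting. Corollary 4 identifies an opposing effect. Once the log is regular, merging among the target's own histories can only raise the exponent.

We next evaluate $\kappa_{\rm eff}$ for typical doses. Let $\mathcal U$ be the open set of $(u_2,\dots,u_{A-1})$ for which all consecutive gaps lie in $\big(0,\beta^2/(1-\beta^2)\big)$. If $\|q\|^2<\beta^2$, then $A>\beta^{-2}$, so $\mathcal U$ contains the equally spaced doses.

**Proposition 5** (Typical doses; proof in Appendix D)**.** *Fix $\beta\le1/2$, $q$ with $\|q\|^2<\beta^2$, and any $p$. For Lebesgue-almost every $u\in\mathcal U$, the log is regular and*
$$\kappa_{\rm eff}=\log\max\left\{1,\ \frac{\|p\|^2}{\beta},\ \frac{p_1^2}{q_1},\ \frac{p_A^2}{q_A}\right\}.$$
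*If also $\|p\|^2<\beta$ and $\omega<1$, then $\Sigma^*_{11}\asymp H$ and $n^*(H)=O(H^2)$, uniformly over $\sigma\in[0,1)$.*

## 5 APPLICATION: THE SIGN OF THE REWARD–COST COVARIANCE

When $1/\beta$ is an integer, hard systems are dense even among time-homogeneous ones.

**Proposition 6** (Rational doses; proof in Appendix E)**.** *Let $\beta=1/b$ for an integer $b\ge2$, and let $\sigma=0$. Fix $q$ and an action $a$. Let the target be $p=(1-\varepsilon)q+\varepsilon\mathbf 1_a$, where $\mathbf 1_a$ is the point mass at $a$. For all but countably many $\varepsilon\in(0,1)$, property (2) holds for every rational dose vector.*

Now add an observed fair bit $z$ to the state. It is drawn independently at the start, never changes, and affects neither the dynamics nor the policies. Take reward $(z+1-y_h)/2$ and cost $(z+y_h)/2$. Let $\rho_H$ be the correlation in the resulting $2\times2$ efficiency bound.

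**Theorem 7** (Instability of the sign; proof in Appendix E)**.** *In the setting of Proposition 6, let $\|q\|^2<\beta^2$. Choose $\varepsilon$ outside the exceptional set and small enough that $\|p\|^2<\beta$ and $\omega<1$. Then, as $H\to\infty$:*

*(a) $\rho_H\to+1$ for almost every $u\in\mathcal U$;*

*(b) $\rho_H\to-1$ for every rational $u\in\mathcal U$;*

*(c) $\limsup\rho_H=1$ and $\liminf\rho_H=-1$ on a dense $G_\delta$ subset of $\mathcal U$.*

Consider the nominal 95% Lagrangian interval at multiplier $\lambda=1$ that ignores the covariance. Its large-sample coverage is $\mathbb P(|G|\le1.96/\sqrt{1-\rho_H})$, with $G$ standard normal. This tends to $1$ in case (a) and to about $0.834$ in case (b). In this family, knowing the doses to finite precision cannot determine whether that interval is safe at long horizons.

## 6 EXAMPLES

Take $\beta=1/b$, $\sigma=0$ and $q$ uniform. Suppose $b$ divides $A$ and $A>b^2$, and label the dose levels $0,\dots,A-1$. Equally spaced doses then give a regular log. Appendix F proves this and the claims below.

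**Example 1 (One dose per half-life).** Let $b=2$ and $A=6$, with the target uniform on levels $\{1,2,3\}$. For equally spaced doses,
$$\Sigma^*_{11}\asymp\left(\frac{5+\sqrt{17}}9\right)^H .$$
For almost every $u\in\mathcal U$, $\Sigma^*_{11}\asymp H$.

**Example 2 (A nearly maximal jump).** Let $A=b^{b+1}$, with the target uniform on levels $\{1,b,\dots,b^b\}$. For almost every $u\in\mathcal U$, $n^*(H)=O(H^2)$. For equally spaced doses, $\kappa_{\rm cert}\ge\log(b/4)$. No regular log has $\kappa_{\rm cert}>\log b$.

**Example 3 (The efficiency bound overstates the sample size).** Let $b=2$, $A=6$ and $p=(0.1,0.1,0.1,0.1,0.1,0.5)$. For almost every $u\in\mathcal U$, $\kappa_{\rm eff}=\log(3/2)$ and $\kappa_{\rm cert}=0$.

## 7 CONCLUSION

Under noiseless stable linear dynamics, the horizon guarantee of CDR can hold at almost every parameter and still fail arbitrarily nearby. The sign of the reward–cost covariance can be just as unstable.

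The results have several limits. The perturbation in Theorem 2 varies with time, and its exponent may be very small. The exact exponents require scalar dynamics, state-independent policies and a regular log. The lower bounds on $n^*$ use rapidly oscillating risk functions, although those on $\Sigma^*$ hold even at constant ones. We prove nothing about nonlinear systems such as CartPole itself.

## A PROOF OF LEMMA 1: REDUCTION TO OCCUPANCIES

**(a)** For $h\le H$ we have $V_h(x,y)=y+U_h(x)$, where
$$U_h(x)=\sum_{j=h}^{H-1}\mathbb E_\pi[g_j(x_j)\mid x_h=x].$$
Given $(s_h,a_h)$, the variables $y_{h+1}$ and $x_{h+1}$ are independent. Each conditional variance in (1) is therefore at least $3/16$. Jensen's inequality gives $\mathbb E_{\pi_0}w_h^2\ge W_h$, which proves the lower bound.

In the scalar model, $U_h$ is Lipschitz with constant $\sup_j\mathrm{Lip}(g_j)/(1-\beta)$. So all variances in (1) are bounded, uniformly in $u$. For $h\ge2$, the conditional probabilities of $y_h$ given $x_h$ lie in $[1/4,3/4]$ under both policies. Hence $w_h\le3\bar w_h\max_a p_a/q_a$, which also holds for $h=1$. The upper bound follows.

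**(b)** Compare $g\equiv1/4$ with the risk functions that differ from it only in $g_{H-1}=1/4+\mathbf 1_E/2$. Take $\bar c=H/4$. The first cost value is $\bar c-1/4$, and the second exceeds $\bar c$. The two logs can be coupled to agree unless some trajectory has $x_{H-1}\in E$. A certificate therefore requires $n\,d^{\pi_0}_{H-1}(E)\ge1/3$.

**(c)** Let $Z=\sum_{h<H}\bar w_h\mathbf 1\{\bar w_h\le M\}\,y_{h+1}$. Then
$$|\mathbb E_{\pi_0}Z-c^\pi|\le\tfrac1{16},\qquad \mathbb E_{\pi_0}Z^2\le H\sum_{h<H}\min\{M,W_h\}.$$
Accept when the sample mean of $Z$ is at most $\bar c-1/8$, and apply Chebyshev's inequality. □

We also use the Cauchy–Schwarz bound
$$W_h\ge d_h^\pi(E)^2/d_h^{\pi_0}(E).\tag{4}$$
By (4) and Lemma 1, property (2) makes both $\Sigma^*_{11}$ and $n^*(H)$ at least $ce^{cH}$.

## B PROOF OF THEOREM 2: NEARBY HARD SYSTEMS

Choose linear coordinates in which $\beta:=\|F\|<1$. It suffices to treat small $\eta\le1$.

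Let $\mathbb B$ be the closed ball of radius $R=1+(1+\max_a\|u_a\|)/(1-\beta)$. Under every $\eta$-perturbation, $\mathbb B$ is forward invariant, and $x_h\in\mathbb B$ once $\beta^{h-1}\|x_1\|\le1$. In particular,
$$\mathbb P(x_h\notin\mathbb B)\le C\beta^h.\tag{5}$$
Write $\mathcal W$ for the 1-Wasserstein distance.

**Step 1 (Uniform forgetting).** This step is a coupling version of a classical fact about contracting chains (Norman, 1968). Fix either policy, any $\eta$-perturbation and any starting time. Run two copies from points of $\mathbb B$, coupling their actions maximally.

After $j$ consecutive agreements, the states are within $2R\beta^j$. The next actions then disagree with probability at most $\min\{1-c,\,C\beta^j\}$. So at the start, and after each disagreement, the conditional probability of agreeing forever is at least
$$c_0=\prod_{j\ge0}\max\{c,\,1-C\beta^j\}>0.$$
The expected number of such attempts is at most $1/c_0$. Each attempt fails at its step $j+1$ with conditional probability at most $C\beta^j$. The time of the last disagreement thus has mean at most $c_0^{-1}\sum_j(j+1)C\beta^j<\infty$.

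Apply Markov's inequality to that time at $L/2$. The laws after $L$ steps are within
$$2R\beta^{L/2}+C/L\le C'/L\tag{6}$$
in $\mathcal W$, uniformly over perturbations. The unperturbed chain is Feller on the compact set $\mathbb B$, so it has a stationary law. Every stationary law is supported in $\mathbb B$, and (6) gives uniqueness.

**Step 2 (The laws stay separated).** Let $\Delta>0$ be the $\mathcal W$-distance between the two stationary laws. Fix $\ell$ with $C'/\ell\le\Delta/8$.

Couple a perturbed and an unperturbed chain from the same point of $\mathbb B$. While their actions agree, their states stay within $\eta/(1-\beta)$. They disagree within $\ell$ steps with probability at most $C\ell\eta$. For small $\eta$, their laws after $\ell$ steps are therefore within $\Delta/8$.

Let $\mu_h^\pi$ and $\mu_h^{\pi_0}$ be the perturbed laws of $x_h$ *started from $x_1=0$*. Applying the last paragraph and (6) to the final $\ell$ steps shows that each is within $\Delta/4$ of its unperturbed stationary law. Hence
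$$\mathcal W(\mu_h^\pi,\mu_h^{\pi_0})\ge\Delta/2\qquad(h>\ell)$$
for every $\eta$-perturbation.

**Step 3 (A high frequency detects the separation).** Put $T=d/\eta$ and $\hat\mu(t)=\int\mathrm e(\langle t,x\rangle)\,\mu(\mathrm dx)$. The pairs of laws on $\mathbb B$ at distance at least $\Delta/2$ form a compact set. On this set, the function
$$(\mu,\mu')\mapsto\max_{T\le\|t\|\le2T}|\hat\mu(t)-\hat\mu'(t)|$$
is continuous. It is positive, because a nonzero real-analytic function cannot vanish on an open set. It is therefore at least some $2c_1>0$.

**Step 4 (Nested lattices).** Fix a large $L>\ell$ and put $h_i=iL$. Leave the offsets unchanged for $h<h_1$. We construct lattices $\Gamma_i$ and frequencies $t_i$ inductively, so that:

1. $\Gamma_i$ has a basis of vectors of norm at most $2/T$;
2. $\Gamma_i\subseteq F^L\Gamma_{i-1}$ for $i>1$;
3. $\langle t_i,\Gamma_i\rangle\subseteq\mathbb Z$ and $\|t_i\|\le3T$;
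4. $|\hat\mu^\pi_{h_i}(t_i)-\hat\mu^{\pi_0}_{h_i}(t_i)|\ge c_1$.

Suppose the offsets before time $h_i$ have been chosen. Step 3 supplies a frequency $t$ at which the two transforms at time $h_i$ differ by at least $2c_1$. Take an orthogonal basis $v_1,\dots,v_d$ with all norms equal to $1/\|t\|$ and $v_1=t/\|t\|^2$. Its first dual vector is $t$.

If $i>1$, replace each $v_j$ by a nearest point of the full-rank lattice $F^L\Gamma_{i-1}$. By property 1, this moves $v_j$ by at most $\beta^Ld/T$. Let $\Gamma_i$ be generated by the resulting vectors.

The original bases range over a compact set of invertible matrices. So for $L$ large, independently of $i$, the new vectors form a basis satisfying property 1, and their first dual vector $t_i$ satisfies
$$\|t_i-t\|\le\min\{T,\ c_1/(4\pi R)\}.$$
Properties 2–4 follow, since both transforms are $2\pi R$-Lipschitz.

For $h_i\le h<h_{i+1}$, let $\tilde u_{h,a}$ be a nearest point to $u_a$ in $F^{h+1-h_i}\Gamma_i$. By property 1, it is within $d/T=\eta$ of $u_a$. This completes the induction.

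**Step 5 (The phases are conserved).** For $m\ge h_i$,
$$F^{-(m-h_i)}x_m-x_{h_i}=\sum_{h=h_i}^{m-1}F^{-(h+1-h_i)}\tilde u_{h,a_h}.$$
A term with $h_j\le h<h_{j+1}$ lies in $F^{-(j-i)L}\Gamma_j$. By property 2, this lattice is contained in $\Gamma_i$. By property 3, $\mathrm e(\langle t_i,x_{h_i}\rangle)$ is therefore a function of $x_m$.

**Step 6 (A test based on the current state).** Choose unit complex numbers $\theta_i$ so that $\phi_i(x)=\operatorname{Re}\big(\theta_i\mathrm e(\langle t_i,x\rangle)\big)$ satisfies
$$\mu^\pi_{h_i}(\phi_i)-\mu^{\pi_0}_{h_i}(\phi_i)\ge c_1.$$
Each $\phi_i$ is $6\pi T$-Lipschitz. We take $L$ in Step 4 large enough that $6\pi TC'/L\le c_1/8$. By (6), under either policy, the conditional mean of $\phi_i(x_{h_i})$ given $x_{h_{i-1}}\in\mathbb B$ is within $c_1/8$ of $\mu_{h_i}(\phi_i)$.

Let $N=\lfloor m/L\rfloor\ge2$. By Step 5, the average of $\phi_i(x_{h_i})$ over $N/2<i\le N$ is a function of $x_m$. By (5) and Azuma's inequality, it is within $c_1/4$ of the average of $\mu_{h_i}(\phi_i)$, except with probability $Ce^{-cm}$.

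The two policies give centers at least $c_1$ apart. Thresholding at their midpoint defines $E_m$ and proves (2). Smaller $m$ are covered by enlarging $C$. □

## C PROOF OF THEOREM 3: EXACT EXPONENTS

### C.1 Entropy Rates

Let $t>1$. If each value of a discrete variable $Z$ is compatible with at most $D$ values of $Z'$, Hölder's inequality gives
$$\mathrm{Ent}_t(Z)\ge\mathrm{Ent}_t(Z,Z')-\log D\ge\mathrm{Ent}_t(Z')-\log D .$$

Write $X_{k+l}=X_k+\beta^k\tilde X_l$, where $\tilde X_l$ is an independent copy of $X_l$. Given $X_k$, each value of $\xi_{k+l}$ is compatible with at most two values of $\lfloor\tilde X_l/\beta^l\rfloor$. Every such conditional law of $\xi_{k+l}$ therefore has entropy at least $\mathrm{Ent}_t(\xi_l)-\log2$.

This bound is preserved under mixtures, because $P\mapsto\sum_iP_i^t$ is convex. It thus holds conditionally on each value of $\xi_k$, and so
$$\mathrm{Ent}_t(\xi_k,\xi_{k+l})\ge\mathrm{Ent}_t(\xi_k)+\mathrm{Ent}_t(\xi_l)-\log2 .$$
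Each value of $\xi_{k+l}$ is compatible with at most three values of $\xi_k$. Hence $\mathrm{Ent}_t(\xi_k)-\log6$ is superadditive in $k$. Letting $t\downarrow1$ gives the same for $t=1$.

By Fekete's lemma, $R_t$ exists and equals $\sup_k(\mathrm{Ent}_t(\xi_k)-\log6)/k$. It is nonincreasing and lower semicontinuous in $t$, so $R_t\uparrow R_1$ as $t\downarrow1$. Counting cells gives $R_1\le\Lambda$.

Let $J_k$ be $-\log\mathbb P(\xi_k=i)$ evaluated at $i=\xi_k$. Given $\epsilon>0$, choose $t>1$ with $R_t>R_1-\epsilon$. Markov's inequality gives
$$\mathbb P\big(J_k\le k(R_1-\epsilon)\big)\le e^{(t-1)\left(k(R_1-\epsilon)-\mathrm{Ent}_t(\xi_k)\right)}\le Ce^{-ck}.\tag{7}$$
Since $J_k\ge0$ and $\mathbb EJ_k/k\to R_1$, it also follows that $J_k/k\to R_1$ in probability.

### C.2 A Two-Sided Bound on the Second Moment

Put $k=\min\{m,K_\sigma\}$ and $\delta=\beta^k$. In law,
$$x_{m+1}=X_m+\tau G,\qquad \tau^2=\beta^{2m}+\sigma^2\sum_{j<m}\beta^{2j},$$
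where $G$ is an independent standard normal. We have $\beta\delta\le\tau\le C\delta$ and $0\le X-X_m\le\delta$. Let $f_m^p$ and $f_m^q$ be the two densities of $x_{m+1}$, and let $\varphi_\tau$ be the $\mathcal N(0,\tau^2)$ density.

With primes denoting independent copies under $p$, define
$$N_k=\beta^{-k}\,\mathbb P(\xi_k=\xi_k')=e^{k(\Lambda-R_2+o(1))}.$$
If $|X-X'|\le\beta^k$, then $|\xi_k-\xi_k'|\le2$. Cauchy–Schwarz therefore gives
$$\mathbb P(|X-X'|\le\beta^k)\le5\beta^kN_k.\tag{8}$$
We claim that, for a regular log,
$$c\max\{N_k,\omega^k\}\le W_{m+1}\le C\sum_{j=0}^k\omega^jN_{k-j},\tag{9}$$
where $0^0=1$.

**Endpoint scaling.** Put $t_0=\min\{1/2,\ (1-\beta)u_2,\ (1-\beta)(1-u_{A-1})\}$. The event $X\le t_0\beta^j$ forces $\mathsf a_0=\dots=\mathsf a_{j-1}=1$. Hence
$$\nu_p(E)=p_1^j\,\nu_p(\beta^{-j}E)\qquad\text{for }E\subseteq[0,t_0\beta^j].\tag{10}$$
The same holds for $q$, and symmetrically at the endpoint $1$.

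**Upper bound.** Partition $[0,1]$ into $\lceil1/\delta\rceil$ equal intervals $I$. Their length lies in $[\delta/2,\delta]$. Conditionally on $X\in I$, both laws of $x_{m+1}$ are mixtures of normals with variance $\tau^2$ and means in a common interval of length at most $2\delta$.

The function $(v,v')\mapsto v^2/v'$ is jointly convex and homogeneous. Moreover,
$$\int\frac{\varphi_\tau(x-t)^2}{\varphi_\tau(x-t')}\,\mathrm dx=e^{(t-t')^2/\tau^2}.$$
These two facts give
$$W_{m+1}\le e^{4/\beta^2}\sum_I\frac{\nu_p(I)^2}{\nu_q(I)}.$$

Let $j(I)$ be the largest $j\ge0$ for which $I$ lies within $t_0\beta^j$ of one endpoint, or $0$ if there is none. Since $|I|\ge\delta/2$, we have $j(I)\le k$. Dilate $I$ by $\beta^{-j(I)}$ about that endpoint, obtaining $I^+\subseteq[0,1]$.

By maximality, $I^+$ is contained in neither $[0,t_0\beta]$ nor $[1-t_0\beta,1]$. Its middle half therefore lies in $[t_0\beta/4,\,1-t_0\beta/4]$. Regularity gives $\nu_q(I^+)\ge c\beta^{k-j(I)}$.

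For a fixed $j$ and endpoint, the intervals $I^+$ are disjoint and have length at most $\beta^{k-j}$. By (8), $\sum\nu_p(I^+)^2\le5\beta^{k-j}N_{k-j}$. By (10), the corresponding intervals $I$ contribute at most $C\omega^jN_{k-j}$. Summing proves the upper bound.

**Lower bound.** Under $q$, the variable $X_m$ puts mass at most $C\delta$ on each interval of length $\delta$. Hence $f_m^q\le C$, and
$$W_{m+1}\ge c\int(f_m^p)^2=c\,\mathbb E\,\varphi_{\sqrt2\tau}(X_m-X_m')\ge cN_k.$$
The last step holds because $\xi_k=\xi_k'$ implies $|X_m-X_m'|\le2\delta$.

Next take $E=(-\infty,\delta]$. Its target probability is at least $p_1^k/2$. By (10), $\nu_q([0,t])\le Ct^\alpha$ for all $t>0$, where $\beta^\alpha=q_1$. Its behavior probability is therefore at most
$$C\,\mathbb E(2\delta+\tau|G|)^\alpha\le Cq_1^k.$$
Apply (4), and repeat with $E=[1-\delta,\infty)$. This gives $W_{m+1}\ge c\omega^k$ and proves (9).

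**Parts (a) and (b).** By (9), $\log W_{m+1}=k(\kappa_{\rm eff}+o(1))$ as $k\to\infty$, uniformly in $m$ and $\sigma$. Sum over $m$ using Lemma 1(a). For (b), note that at least $H/2$ of the terms have $k=K_\sigma$.

### C.3 The Certification Exponent

Now let $\sigma=0$, so that $k=m$ and $\tau=\delta=\beta^m$. Fix $\epsilon\in(0,1)$.

**Lower bound.** Take $m=H-2$. Let $\mathcal I$ be the set of $i$ with $\mathbb P(\xi_m=i)\ge e^{-m(R_1+\epsilon)}$. Then $|\mathcal I|\le e^{m(R_1+\epsilon)}$, and $\mathbb P(\xi_m\in\mathcal I)\to1$ by Section C.1. Put
$$E=\bigcup_{i\in\mathcal I}[(i-2)\delta,(i+3)\delta].$$
The target probability of $E$ is at least $\mathbb P(\xi_m\in\mathcal I)\,\mathbb P(|G|\le2)$, which eventually exceeds $1/2$. Its behavior probability is at most $C\delta|\mathcal I|$. Lemma 1(b) gives $n^*(H)\ge ce^{m(\Lambda-R_1-\epsilon)}$.

**Upper bound.** We bound the numerator and denominator of $\bar w_{m+1}$ at a target-distributed point.

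Split $f_m^p=f'+f''$, where $f'$ comes from the values of $\xi_m$ with probability at most $e^{-m(R_1-\epsilon)}$. Summing the Gaussian kernel over cells gives
$$f'\le M_m:=Ce^{m(\Lambda-R_1+\epsilon)}\quad\text{everywhere}.$$
By (7), $\int f''\le Ce^{-cm}$. Where $f_m^p>2M_m$, we have $f_m^p\le2f''$. So this set has target probability at most $Ce^{-cm}$.

Now put $j=\lceil\epsilon m\rceil$. Except with target probability $p_1^j+p_A^j+\mathbb P(|G|>m)$, we have
$$X\in[t_0\beta^j,1-t_0\beta^j],\qquad |x_{m+1}-X|\le(m+1)\delta .$$
For large $m$, the $\delta$-neighborhood of $x_{m+1}$ then lies in $[t_0\beta^{j+1},1-t_0\beta^{j+1}]$. By (10) and regularity, the density of $\nu_q$ is at least $cq_{\min}^j$ on this interval, where $q_{\min}=\min_aq_a$. Hence $f_m^q(x_{m+1})\ge cq_{\min}^j$.

Let $D=1+\log(1/q_{\min})$. Since $p_1,p_A<1$, we obtain
$$\mathbb P_\pi\big(\bar w_{m+1}>Ce^{m(\kappa_{\rm cert}+D\epsilon)}\big)\le Ce^{-cm}.$$
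Take $M=Ce^{H(\kappa_{\rm cert}+D\epsilon)}$. By dominated convergence, $\sum_{h<H}\mathbb P_\pi(\bar w_h>M)\to0$. Lemma 1(c) gives $n^*(H)\le CH^2M$ for large $H$. Letting $\epsilon\downarrow0$ proves part (c). □

## D PROOF OF PROPOSITION 5: TYPICAL DOSES

**Step 1 (Averaging over doses).** Let $Y_k=(1-\beta)\sum_{j<k}\beta^j\mathbf 1_{\mathsf a_j}\in\mathbb R^A$, so that $X_k=\langle u,Y_k\rangle$.

Distinct action words of length $j$ give values of $Y_j$ at sup-distance at least $\beta^j$. Indeed, if they first differ at index $i$, some coordinate differs by at least
$$(1-\beta)\Big(\beta^i-\sum_{i<l<j}\beta^l\Big)\ge(1-\beta)\beta^{j-1}\ge\beta^j,$$
because $\beta\le1/2$.

Put $v=Y_k-Y_k'$ and $\delta=\beta^k$. For $j\le k$, the event $\|v\|_\infty\le\beta^j$ implies $\|Y_j-Y_j'\|_\infty\le2\beta^j$. Each word has at most $5^A$ words this close to it. Bounding each product of word probabilities by the mean of their squares gives
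$$\mathbb P(\|v\|_\infty\le\beta^j)\le5^A\|p\|^{2j}.$$

Let $v^*=\max_{1<a<A}|v_a|$. The set of $(u_2,\dots,u_{A-1})\in[0,1]^{A-2}$ with $|\langle u,v\rangle|\le\delta$ has measure at most $2\delta/\max\{\delta,v^*\}$. If this set is nonempty, then $\|v\|_\infty\le\delta+2Av^*$, since $u_1=0$, $u_A=1$ and $\sum_av_a=0$. Its measure is thus at most $C\delta/\max\{\delta,\|v\|_\infty\}$. By Fubini's theorem,
$$\int_{\mathcal U}N_k\,\mathrm du\le C\,\mathbb E\frac1{\max\{\delta,\|v\|_\infty\}}\le C\sum_{j=0}^k\left(\frac{\|p\|^2}\beta\right)^j.\tag{11}$$

**Step 2 (The collision exponent).** Identical words always give $N_k\ge(\|p\|^2/\beta)^k$. If $\|p\|^2\ge\beta$, then (11) and the Borel–Cantelli lemma give
$$N_k\le C_u(k+1)^3(\|p\|^2/\beta)^k$$
for almost every $u$.

If $\|p\|^2<\beta$, Fatou's lemma gives $\liminf_kN_k<\infty$ almost everywhere. The histogram of $X_k$ at mesh $\beta^k$ has squared $L^2$ norm $N_k$ and converges weakly to $\nu_p$. By weak compactness, $\nu_p$ has a density $f\in L^2$. Then, for every $k$,
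$$N_k\le\delta^{-1}\mathbb P(|X-X'|\le2\delta)\le4\|f\|_2^2.$$
In both cases, $\Lambda-R_2=\log\max\{1,\|p\|^2/\beta\}$ almost everywhere.

**Step 3 (Regularity).** Under $q$, separating even and odd indices gives $X=(Z+\beta Z')/(1+\beta)$. Here $Z$ and $Z'$ are independent and have the law of $X$ with $\beta^2$ in place of $\beta$. Apply Step 2 to $(q,\beta^2)$. For almost every $u$, this law has a density $f\in L^2$. As a convolution of two $L^2$ functions, the density of $X$ is continuous.

For $u\in\mathcal U$, the images of $[0,1]$ under the maps $x\mapsto\beta^2x+(1-\beta^2)u_a$ cover $[0,1]$. Each map sends $\{f>0\}$ into itself, up to a null set. So every point of $[0,1]$ lies in arbitrarily short intervals in which $\{f>0\}$ has relative measure at least $|\{f>0\}|>0$.

By Lebesgue's density theorem, $f>0$ almost everywhere on $[0,1]$. The convolution is therefore positive throughout $(0,1)$, and the log is regular.

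**Step 4 (Conclusion).** The formula for $\kappa_{\rm eff}$ follows from (3). If $\|p\|^2<\beta$ and $\omega<1$, then (9) bounds $W_h$ uniformly in $h$ and $\sigma$. Apply Lemma 1(a), and Lemma 1(c) with $M=\infty$. □

## E PROOFS OF PROPOSITION 6 AND THEOREM 7

**Proposition 6.** Choose a positive integer $D$ such that every $z_a=D(1-\beta)u_a$ is an integer. Define
$$T_m(x)=\frac1m\sum_{i=0}^{m-1}\mathrm e(Db^ix),\qquad \Phi(p)=\prod_{l\ge1}\sum_ap_a\,\mathrm e(z_ab^{-l}).$$
We have $Db^iX_m=\sum_{j<m}z_{\mathsf a_j}b^{i-j}$, and the terms with $j\le i$ are integers. So $\mathbb E\,\mathrm e(Db^iX_m)$ is the product of the first $m-1-i$ factors of $\Phi(p)$. It follows that $\mathbb E\,T_m(X_m)\to\Phi(p)$.

Changing $\mathsf a_j$ changes $T_m(X_m)$ by at most $m^{-1}\sum_{i<j}2\pi Db^{i-j}\le2\pi D/m$. Adding $\beta^mG$ to the argument changes it by at most $2\pi D|G|/m$.

Apply McDiarmid's inequality to the real and imaginary parts. For every fixed neighborhood of $\Phi(p)$, the variable $T_m(x_{m+1})$ lies in it except with probability $Ce^{-cm}$. The same holds under $q$. Hence (2) holds whenever $\Phi(p)\ne\Phi(q)$.

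The product defining $\varepsilon\mapsto\Phi((1-\varepsilon)q+\varepsilon\mathbf 1_a)$ converges locally uniformly on $\mathbb C$, so this function is entire. It has modulus one at $\varepsilon=1$. It has modulus below one at $\varepsilon=0$, since $\mathrm e(z_1b^{-l})\ne\mathrm e(z_Ab^{-l})$ for large $l$. Being nonconstant, it equals $\Phi(q)$ at only finitely many $\varepsilon\in[0,1]$. Take the union of these finite sets over all rational $u$. □

**Theorem 7.** Let $\psi^y$ be the efficient score for the signal $y$, and let $S_H$ be its variance (1). The reward and cost scores are
$$\tfrac12\big(H(z-\tfrac12)-\psi^y\big)\qquad\text{and}\qquad\tfrac12\big(H(z-\tfrac12)+\psi^y\big).$$
Since $z$ is independent of $\psi^y$,
$$\rho_H=\frac{H^2-4S_H}{H^2+4S_H}.$$
Proposition 5 gives (a), and Proposition 6 gives (b).

For (c), put $B_H(u)=H^{-2}\sum_{h<H}W_h$. By Lemma 1(a), $B_H\asymp S_H/H^2$ uniformly in $u$. Each $B_H$ is continuous by dominated convergence, because $(f_m^p)^2/f_m^q\le(\max_ap_a/q_a)^mf_m^p$.

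For each $N$, the sets
$$\bigcup_{H\ge N}\{B_H<1/N\}\qquad\text{and}\qquad\bigcup_{H\ge N}\{B_H>N\}$$
are therefore open. They are dense in $\mathcal U$ by (a) and (b). By Baire's theorem, their intersection over all $N$ is a dense $G_\delta$, and (c) holds on it. □

## F DETAILS OF THE EXAMPLES

**Regularity.** A uniform level in $\{0,\dots,A-1\}$ can be written as $i+bi'$. Here $i$ and $i'$ are independent and uniform on $\{0,\dots,b-1\}$ and $\{0,\dots,A/b-1\}$. For equally spaced doses,
$$\frac{A-1}{b-1}X=U+Z,\qquad Z=\sum_{j\ge0}b^{-j}i_j',$$
where $U$ is uniform on $[0,1]$ and independent of $Z$.

Since $A/b\ge b$, the support of $Z$ is an interval. Also, $Z$ has no atoms: its finite set of heaviest atoms would be closed under every map $t\mapsto b(t-i')$, which is impossible. The density of $U+Z$ is $t\mapsto\mathbb P(t-1\le Z\le t)$. It is continuous, and positive in the interior of its support.

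The almost-everywhere claims in all three examples follow from Proposition 5. Example 3 also uses $\Lambda=R_2\le R_1\le\Lambda$.

For equally spaced doses, write $S_k=\sum_{j<k}b^{k-1-j}z_j$, where the $z_j$ are the target's levels. Then $X_k/\beta^k=(b-1)S_k/(A-1)$.

**Example 1.** Here $\xi_k=\lfloor S_k/5\rfloor$, so $N_k\asymp2^k\,\mathbb P(S_k=S_k')$. The difference $D_k=S_k-S_k'$ obeys $D_{k+1}=2D_k+\Delta_k$. The increment $\Delta_k$ takes the values $-2,\dots,2$ with probabilities $(1,2,3,2,1)/9$.

Once $|D_k|\ge2$, it stays at least $2$. On the states $|D_k|\in\{0,1\}$, the transition matrix is
$$\frac19\begin{pmatrix}3&4\\1&2\end{pmatrix},$$
with Perron root $(5+\sqrt{17})/18$. This is the familiar recurrence for sums of squares of Stern's diatomic sequence. Since $\omega=0$, (9) gives $W_{k+1}\asymp N_k$, and Lemma 1(a) gives the claim.

**Example 2.** Here $S_k$ is a sum of $k$ powers of $b$ with exponents in $\{0,\dots,k+b-1\}$. It takes at most $\binom{2k+b-1}{k}\le2^b4^k$ values. Hence $R_1\le\log4$, and $\kappa_{\rm cert}\ge\log(b/4)$. □
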